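# Large-Scale Offset Optimization by Randomized Diagonal Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sinusoidal traffic model, choosing signal offsets amounts to maximizing a Hermitian form over vectors with unit-modulus entries. Ouyang, Zhang, Lavaei, and Varaiya proved that a solution of expected value at least $\pi/4$ times the optimum can be found in $O(n^{1.5})$ time and $O(n)$ memory on networks of bounded treewidth with $n$ intersections. We give a short, self-contained proof. Our algorithm repeatedly applies a power of a diagonally scaled matrix to one Gaussian vector. The phases of the result are the candidate offsets, and its moduli update the scaling. The analysis rests on the Cauchy–Schwarz and Jensen inequalities. It gives a ratio above $0.8$ in $O(m\log^2 n)$ time and $O(m)$ memory, where $m$ counts the nonzero coefficients of the form, with no assumption on treewidth.

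## I. Introduction

Traffic signals with a common cycle length can be shifted against one another, and these *offsets* determine the lengths of the queues. In the model of Coogan et al. [2], the best offsets maximize a form $z^HWz$ subject to $|z_j|=1$. Write $\mathrm{opt}$ for the maximum and $\mathrm{sdp}$ for the value of its semidefinite relaxation.

Ouyang et al. [1, Theorem 5 and Corollary 12] proved that Gaussian rounding of the relaxation gives a feasible $\hat z$ with

$$\mathrm{sdp}\ \ge\ \mathrm{opt}\ \ge\ \mathbb E[\hat z^HW\hat z]\ \ge\ \frac\pi4\,\mathrm{opt}, \tag{1}$$

and that such a vector can be computed in

$$O(\omega^{6.5}n^{1.5}\log\epsilon^{-1})\text{ time and }O(\omega^4n)\text{ memory}. \tag{2}$$

Here $\omega-1$ is the width of a tree decomposition of the network, and $\epsilon$ is the tolerance of the solver. This paper gives an elementary proof of that result.

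### A. Previous Approaches

The proof in [1] takes the ratio $\pi/4$ from So, Zhang, and Ye [3]. This part already has a short proof by the method of Rietz [4], [5]. Most of the work lies in (2), which uses clique tree conversion, dualization, and sparse factorization [6], together with interior-point convergence theory and matrix completion. Later work on small treewidth [7], [8] also relies on interior-point methods.

First-order methods solve relaxations of MAX-CUT type to constant accuracy in near-linear time [9]–[11]. They work with a matrix exponential. Besides a convergence argument, they must approximate the exponential, control the error of a randomized estimate, and repair the violated diagonal constraints.

The closest algorithm to ours is Lindsey's noncommutative matrix scaling [12]. It updates diagonal dual variables from Gaussian samples, and its exact version is shown to be monotone by the Golden–Thompson inequality. Cai and Lindsey [11] prove convergence rates for a related gradient method. We borrow the idea of bounding a scaling step by a trace inequality. Our update also resembles the Lewis weight iteration of Cohen and Peng [13]. Matrix powers replace exponentials in [14], and one random vector per step is used in [15].

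### B. Main Results

Section III proves (1) for the rounding used in [1], with $8/9$ in place of $\pi/4$. Section IV uses this margin to compute a vector satisfying (1) in $O(m\log^2n)$ time and $O(m)$ memory, where $m$ is the number of nonzero entries of $W$. Under the hypothesis of [1], this is

$$O(\omega n\log^2n)\text{ time and }O(\omega n)\text{ memory},$$

which is within (2) for every $\omega$.

The contribution is the proof. It follows one upper bound on $\mathrm{sdp}$ and one number $F\in(0,1]$. If $F$ is near one, the current candidate is good in expectation (Lemma 4). Otherwise the logarithm of the upper bound falls in expectation (Lemma 6), which cannot continue for long. Matrix powers are applied exactly and every candidate is feasible. The proof needs no convergence theorem, concentration inequality, or repair step.

### C. Limitations and Future Work

Our constants are large, and practical performance remains to be tested. The algorithm also does not solve the relaxation to high accuracy, which is an intermediate step in [1, Theorem 11]. For completeness, the Appendix treats that step by known methods. The proof of the main result does not use it.

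### Notation

The superscript $H$ denotes the conjugate transpose, $e_j$ is the $j$-th coordinate vector, and logarithms are natural. The map $\mathrm{ph}(s)=s/|s|$ acts entrywise. Throughout, $r\in\mathbb C^n$ is a standard complex Gaussian vector. Its law is unitarily invariant, and for every unit row vector $v$ the variable $|vr|^2$ is exponential with mean one. Thus

$$\mathbb E|vr|^{2a}=\Gamma(1+a),\qquad a>-1. \tag{3}$$

Arithmetic operations, square roots, and Gaussian samples have unit cost.

## II. Problem Formulation

We recall the formulation of [1]. Each link $l$ joins distinct intersections $\tau(l),\sigma(l)\in\{1,\dots,n\}$ and has complex arrival and departure amplitudes $A_l,D_l$. An offset $\theta_j$ is encoded as $z_j=e^{2\pi i\theta_j}$. The average queue on link $l$ is $Q_l=|A_l\bar z_{\tau(l)}-D_l\bar z_{\sigma(l)}|/(2\pi)$.

Write $\bar D_lA_l=w_lc_l$ with $w_l\ge0$ and $|c_l|=1$, and set

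$$b_l=e_{\tau(l)}^T+c_le_{\sigma(l)}^T,\qquad W=\sum_l w_l\,b_l^Hb_l\succeq0. \tag{4}$$

This is the matrix of [1, (7)]. Since $(2\pi Q_l)^2=(|A_l|+|D_l|)^2-w_l|b_lz|^2$, minimizing $\sum_lQ_l^2$ is equivalent to the problem

$$\mathrm{opt}=\max\{z^HWz:\ |z_1|=\dots=|z_n|=1\}.$$

Intersections with $W_{jj}=0$ do not affect the objective and may be deleted. Apart from the trivial case $W=0$, we may therefore assume that all $W_{jj}>0$ and $m\ge n\ge2$.

The relaxation replaces each $z_j$ by a unit row vector:

$$\mathrm{sdp}=\max\{f(V):\ V\in\mathbb C^{n\times n}\text{ has unit rows}\},\qquad f(V)=\operatorname{tr}(V^HWV).$$

We will use the three bounds

$$\mathrm{opt}\le\mathrm{sdp},\qquad \operatorname{tr}W\le\mathrm{sdp},\qquad W\preceq2\operatorname{diag}(W_{11},\dots,W_{nn}). \tag{5}$$

The first two follow by taking $V=[z\ 0\ \cdots\ 0]$ and $V=I$. The third follows from (4) and $|x+y|^2\le2|x|^2+2|y|^2$.

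## III. Approximation by Randomized Rounding

A matrix $V$ with unit rows is rounded to $\hat z=\mathrm{ph}(Vr)$. If the rows are $\hat v_j^T$, this has the same law as the rounding in [1, (12)]. We analyze it by Rietz's argument [4], one link at a time.

**Lemma 1.** *For every row vector $b$, we have $\mathbb E|b\hat z|^2\ge\frac\pi4\|bV\|^2$. If $b$ has only two nonzero entries, then $\pi/4$ can be replaced by $8/9$.*

*Proof.* Let $g$ be a nonzero random vector with a unitarily invariant law and finite second moment, and let $\mu=\mathbb E|g_1|$. Every unit row vector $v$ satisfies

$$\mathbb E[\mathrm{ph}(vg)\,g^H]=\mu v.$$

For $v=e_1^T$ this follows by changing the signs of the other coordinates of $g$, and the general case follows by a unitary change of basis.

Put $\zeta=b\,\mathrm{ph}(Vg)$ and $y=bV$. By linearity, $\mathbb E[\zeta\,\overline{yg}]=\mu\|y\|^2$. Also $\mathbb E|yg|^2=\|y\|^2\,\mathbb E|g_1|^2$, so Cauchy–Schwarz gives

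$$\mathbb E|\zeta|^2\ \ge\ \frac{(\mathbb E|g_1|)^2}{\mathbb E|g_1|^2}\,\|bV\|^2. \tag{6}$$

For $g=r$, the fraction is $\Gamma(3/2)^2=\pi/4$.

If $b$ involves only two rows of $V$, change basis so that they vanish outside the first two columns. Apply (6) in $\mathbb C^2$ with $g=(r_1,r_2)^T/\|(r_1,r_2)\|$. This normalization changes neither of the two phases. Now $|g_1|^2=|r_1|^2/(|r_1|^2+|r_2|^2)$ is uniform on $[0,1]$, so the fraction is $(2/3)^2/(1/2)=8/9$. ∎

**Theorem 2.** *If $V$ has unit rows and $\hat z=\mathrm{ph}(Vr)$, then*

$$\mathrm{sdp}\ \ge\ \mathrm{opt}\ \ge\ \mathbb E[\hat z^HW\hat z]\ \ge\ \tfrac89f(V).$$

*In particular, rounding an optimal $V$ gives (1).*

*Proof.* The first inequality is in (5), and the second is the feasibility of $\hat z$. For the third, apply Lemma 1 to each $b_l$ and sum with weights $w_l$. ∎

*Remark 3.* Every positive semidefinite matrix is a sum of terms $b^Hb$, so Lemma 1 also gives the ratio $\pi/4$ in the generality of [3]. The constant $8/9$ appears in Hildebrand's study of solutions of rank two [16]. It applies here at every rank because a link involves only two vectors.

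## IV. Efficient Implementation by Diagonal Scaling

We first attach an upper bound and a candidate solution to each diagonal scaling of $W$. We then show how one sample improves the scaling. Fix $\delta\in\{1/4,1/8,1/16,\dots\}$, and let $q$ be the least power of two with $q\ge\delta^{-1}\log n$. Then $q\ge4$ and $n^{1/q}\le e^\delta$.

### A. Upper and Lower Bounds

Let $u$ be a probability vector with positive entries, and let $U=\operatorname{diag}(u)$. Define

$$B=U^{-1/2}WU^{-1/2},\qquad \Phi=\operatorname{tr}B^q,\qquad \rho_j=\frac{(B^q)_{jj}}{\Phi},\qquad F=\Big(\sum_j\sqrt{u_j\rho_j}\Big)^2.$$

Since $(B^q)_{jj}\ge(B_{jj})^q>0$, the vector $\rho$ is also a positive probability vector. The number $F\le1$ measures its agreement with $u$. The quantities $\Phi$, $\rho$, and $F$ occur only in the analysis. The algorithm computes the sample

$$s=B^{q/2}r. \tag{7}$$

Row $j$ of $B^{q/2}$ has squared norm $\Phi\rho_j$, so all $s_j$ are nonzero almost surely.

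**Lemma 4.** *We have $\mathrm{sdp}\le\Phi^{1/q}$, and the candidate $z=\mathrm{ph}(s)$ satisfies*

$$\mathbb E[z^HWz]\ \ge\ \tfrac89(1-\delta)F\cdot\mathrm{sdp}.$$

*Proof.* If $V$ has unit rows, then $Y=U^{1/2}V$ has Frobenius norm one. Hence

$$f(V)=\operatorname{tr}(Y^HBY)\le\lambda_{\max}(B)\le\Phi^{1/q},$$

which proves the first claim.

Now obtain $V$ by normalizing the rows of $B^{q/2}$, so that $z=\mathrm{ph}(Vr)$. Taking inner products row by row gives

$$\operatorname{tr}(Y^HB^{q/2})=\sum_j\sqrt{u_j}\sqrt{\Phi\rho_j}=\sqrt{\Phi F}.$$

Apply Cauchy–Schwarz to the matrices $B^{1/2}Y$ and $B^{(q-1)/2}$, and then Jensen's inequality to the eigenvalues of $B$:

$$\Phi F\ \le\ f(V)\operatorname{tr}B^{q-1}\ \le\ f(V)\,n^{1/q}\,\Phi^{1-1/q}.$$

Thus $f(V)\ge e^{-\delta}F\,\Phi^{1/q}\ge(1-\delta)F\cdot\mathrm{sdp}$, and Theorem 2 finishes the proof. ∎

### B. Randomized Scaling

The same sample (7) defines the next probability vector by

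$$u_j^+\ \propto\ u_j\big(|s_j|^2/u_j\big)^{\delta/q}. \tag{8}$$

To bound the corresponding value $\Phi^+$, we use a special case of the Lieb–Thirring inequality [17]. We include its classical proof.

**Lemma 5.** *If $B,C\succeq0$ and $q$ is a power of two, then $\operatorname{tr}(CB)^q\le\operatorname{tr}(C^qB^q)$.*

*Proof.* Choose an orthonormal basis in which $M=CB$ is triangular. Its diagonal entries are the eigenvalues of $C^{1/2}BC^{1/2}$, so they are real. For every integer $k\ge1$,

$$\operatorname{tr}M^{2k}=\sum_j(M_{jj})^{2k}\le\sum_j\big((MM^H)_{jj}\big)^k\le\operatorname{tr}(MM^H)^k=\operatorname{tr}(C^2B^2)^k.$$

The second inequality is Jensen's inequality for the spectral decomposition of $MM^H$. Start with $2k=q$ and repeat until the outer exponent is one. ∎

**Lemma 6.** *For fixed $u$, the update (8) satisfies*

$$\mathbb E\log\Phi^+\ \le\ \log\Phi-2\delta(1-\delta-F).$$

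*Proof.* Write $|s_j|^2=\Phi\rho_j\xi_j$. Each $\xi_j$ is exponential with mean one, and their joint law will not matter. With

$$x_j=(\rho_j\xi_j/u_j)^\delta,\qquad Z=\sum_ju_jx_j^{1/q},\qquad C=\operatorname{diag}(x_j^{-1/q}),$$

we have $u_j^+=u_jx_j^{1/q}/Z$ and $B^+=Z\,C^{1/2}BC^{1/2}$. Jensen's inequality gives $Z^q\le\sum_ju_jx_j$, and Lemma 5 gives $\operatorname{tr}(CB)^q\le\Phi\sum_j\rho_j/x_j$. Therefore

$$\frac{\Phi^+}{\Phi}\ \le\ \Big(\sum_ju_jx_j\Big)\Big(\sum_j\frac{\rho_j}{x_j}\Big). \tag{9}$$

By (3) and the concavity of $t\mapsto t^{2\delta}$,

$$\mathbb E\sum_ju_jx_j=\Gamma(1+\delta)\sum_ju_j\Big(\sqrt{\rho_j/u_j}\Big)^{2\delta}\le\Gamma(1+\delta)F^\delta,$$

$$\mathbb E\sum_j\frac{\rho_j}{x_j}=\Gamma(1-\delta)\sum_j\rho_j\Big(\sqrt{u_j/\rho_j}\Big)^{2\delta}\le\Gamma(1-\delta)F^\delta.$$

Since $\delta\le1/4$, Euler's reflection formula gives

$$\Gamma(1+\delta)\Gamma(1-\delta)=\frac{\pi\delta}{\sin\pi\delta}\le\frac1{1-\pi^2\delta^2/6}\le1+2\delta^2.$$

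Take logarithms in (9) and apply Jensen's inequality to each factor:

$$\mathbb E\log(\Phi^+/\Phi)\le\log(1+2\delta^2)+2\delta\log F\le2\delta^2+2\delta(F-1).\qquad∎$$

### C. Overall Algorithm

> **Algorithm 1.** Offsets by randomized scaling
>
> **Input.** The sparse matrix $W$ and the parameter $\delta$.
>
> **Output.** A vector $\hat z$ with unit-modulus entries.
>
> **Algorithm.** Set $u_j=W_{jj}/\operatorname{tr}W$. Repeat the following $T=q/(2\delta^2)$ times.
>
> 1. Draw a fresh $r$ and compute $s=B^{q/2}r$ by $q/2$ matrix-vector products.
> 2. Evaluate the candidate $\mathrm{ph}(s)$, and store it as $\hat z$ if it is the best so far.
> 3. Update $u$ by (8).

**Theorem 7.** *On every network, Algorithm 1 uses $O(\delta^{-4}m\log^2n)$ time and $O(m)$ memory, and*

$$\mathbb E[\hat z^HW\hat z]\ \ge\ \tfrac89(1-3\delta)\,\mathrm{sdp}.$$

*Proof.* Let a subscript $t$ denote the value at the start of iteration $t$. By (5), the initial scaling satisfies $\lambda_{\max}(B_1)\le2\operatorname{tr}W\le2\,\mathrm{sdp}$. Hence

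$$\Phi_1\le n(2\,\mathrm{sdp})^q\le(2e^\delta\,\mathrm{sdp})^q\le e^q\,\mathrm{sdp}^q.$$

Lemma 4 gives $\Phi_t\ge\mathrm{sdp}^q$ for all $t$. Together with Lemma 6, this also shows inductively that each $\log\Phi_t$ is integrable. Apply Lemma 6 conditionally on the past and sum over the iterations:

$$2\delta\sum_{t=1}^T(1-\delta-\mathbb EF_t)\ \le\ \log\Phi_1-\mathbb E\log\Phi_{T+1}\ \le\ q=2\delta^2T.$$

The average of the $\mathbb EF_t$ is therefore at least $1-2\delta$. The best candidate has at least the average value of the candidates, so Lemma 4 gives

$$\mathbb E[\hat z^HW\hat z]\ge\tfrac89(1-\delta)(1-2\delta)\,\mathrm{sdp}\ge\tfrac89(1-3\delta)\,\mathrm{sdp}.$$

Each matrix-vector product costs $O(m)$. Each power in (8) takes $\log_2(q/\delta)=O(q)$ square roots. The total time is thus $O(Tqm)=O(\delta^{-4}m\log^2n)$. Only $W$ and a fixed number of vectors are stored. ∎

**Corollary 8.** *If the network has a tree decomposition of width $\omega-1$, then a feasible vector satisfying (1) can be computed in $O(\omega n\log^2n)$ time and $O(\omega n)$ memory. The decomposition need not be known.*

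*Proof.* Take $\delta=1/32$. The ratio in Theorem 7 is then $29/36>0.8>\pi/4$. The other inequalities in (1) follow from feasibility and (5).

To bound $m$, root the decomposition and assign to each node the highest bag containing it. The bags assigned to the ends of an edge lie above a common bag, so the lower one contains both ends. Charge the edge to the end assigned that bag. Each node receives at most $\omega-1$ charges, and hence $m\le2\omega n$. ∎

## V. Conclusion

The approximation and complexity guarantees of [1] follow from one rounding inequality and two estimates for a scaled matrix power. The argument uses only the sparsity of the network. In particular, it gives $O(n\log^2n)$ time and $O(n)$ memory on all planar networks, including grids, whose treewidth is unbounded.

## Appendix: High-Accuracy Solution of the Relaxation

Given a tree decomposition with bags $\mathcal I_1,\dots,\mathcal I_n$ of size at most $\omega$, the converted relaxation in [1] is

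$$\text{maximize }\operatorname{tr}(WX)\quad\text{subject to}\quad X_{jj}=1,\quad X_{\mathcal I_j,\mathcal I_j}\succeq0\quad(j=1,\dots,n). \tag{10}$$

Only entries within a bag are variables. If overlapping bags share their variables, as in [18] (see also [8]), then overlap constraints and dualization are unnecessary.

We use the standard path-following theorem [19, Section 4.2]. Suppose a bounded convex set has a self-concordant barrier of parameter $\nu$. Starting at the minimizer of the barrier, the optimality gap of a linear objective can be reduced to a fraction $\eta\in(0,1)$ of its initial value with $O(\sqrt\nu\log(2\nu/\eta))$ gradient evaluations and linear solves in the barrier's Hessian.

**Proposition 9.** *Scale $W$ to have trace one, and let $0<\epsilon\le1/2$. A feasible point of (10) with gap at most $\epsilon n$ can be found in $O(\omega^{5.5}n^{1.5}\log(\omega/\epsilon))$ time and $O(\omega^4n)$ memory.*

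Accuracy is measured by the gap divided by $n$, as in [6]. These bounds are within (2).

*Proof.* Use the real and imaginary parts of the off-diagonal entries as variables. There are at most $2\omega n$, by the count in Corollary 8. The standard barrier $-\sum_j\log\det X_{\mathcal I_j,\mathcal I_j}$ has parameter at most $\omega n$, and Hadamard's inequality shows that $X=I$ minimizes it. Feasible entries have modulus at most one, so the feasible set is bounded and, by (4), the initial gap is at most one. If $\epsilon n\ge1$, return $I$. Otherwise take $\eta=\epsilon n$, which requires $O(\sqrt{\omega n}\log(\omega/\epsilon))$ solves.

The Hessian is a sum of one block per bag. Each block has order at most $\omega^2$ and is formed, with its gradient term, in $O(\omega^4)$ time. Process the bags from the leaves upward. At each bag, eliminate the variables absent from its parent and add the remaining block to the parent's block. At the root, eliminate all remaining variables. An eliminated variable occurs in no other remaining bag, so its elimination costs $O(\omega^4)$. Each solve therefore takes $O(\omega^5n)$ time and $O(\omega^4n)$ memory. ∎
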